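# Optimal Polynomial-Time Guarantees for Selecting Direct Followers Against an Equally Trusted Competitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two leaders compete for the opinions of agents in a strongly connected, weighted, directed network by simultaneously selecting at most $K$ and $M$ direct followers, respectively. Each agent has the same trust level in both leaders. We determine the largest expected share of the limiting opinion that the first leader can guarantee in polynomial time over all such networks. With $\rho=K/M$, it is
$$\min\{1/2,\ 1-(1-e^{-\rho})/\rho\}.$$
A randomized algorithm attains this share, up to any $\varepsilon>0$, against every choice of the competitor. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm guarantees a constant more for any fixed $\rho$, even on weighted undirected networks. The hardness proof starts from the recently announced Unique Games Theorem. In particular, for equal budgets the game always has value $1/2$, but the share that can be guaranteed efficiently is $1/e$.

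## I. Introduction

This paper studies a leader that influences a network by connecting with a limited number of agents, its direct followers, while a competitor does the same. Mai and Abed [1] treat this problem when the competitor's followers are fixed and known. We ask what the leader can guarantee when the competitor is strategic. The leader selects its followers by a lottery, and the competitor may know the lottery but not its outcome. We assume that each agent trusts the two leaders equally. The main contributions are:

- *A polynomial-time strategy for every strongly connected network.* A leader whose budget is $\rho$ times that of its competitor can secure, up to any $\varepsilon>0$, the expected share
$$\Phi^*(\rho):=\min\{1/2,\ \Phi(\rho)\},\qquad \Phi(\rho):=1-\frac{1-e^{-\rho}}{\rho}.$$
This share is $1/e$ for equal budgets and reaches $1/2$ at $\rho\approx1.594$.

- *A matching hardness result for every fixed budget ratio.* Guaranteeing $\Phi^*(\rho)+\varepsilon$ in polynomial time implies $\mathrm{NP}=\mathrm{RP}$. This holds even for weighted undirected networks in which all agents have the same trust level and count equally in the objective. We use the NP-hardness of unique games, conjectured by Khot [2] and proved in the preprint [3]. Without [3], the result holds under Khot's conjecture.

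For equal budgets, symmetry shows that some lottery secures one half. The loss from $1/2$ to $1/e$ is therefore entirely computational. It concerns finding a strategy in a game whose value is known in advance.

Section II formulates the game and reviews related work. Section III gives the algorithm, and Section IV proves that its guarantee is optimal. Section V illustrates the constant $1/e$ on a ring. Known results and two technical proofs are in the Appendix.

*Notation and terminology:* We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The indicator vector of a set $\mathcal S$ is $\mathbf s_{\mathcal S}$, and $\boldsymbol\alpha_{\mathcal S}$ is the vector $\boldsymbol\alpha$ with its entries outside $\mathcal S$ set to zero. Inner products and norms of functions on a finite set refer to the uniform probability measure. A *lottery* is a probability distribution over sets. Algorithmic inputs are rational numbers written in binary.

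## II. Problem Formulation and Related Work

### A. Opinion Dynamics Model and Assumptions

The agents form a set $\mathcal V=[N]$, and agent $i$ puts weight $w_{ij}\ge0$ on agent $j$. Let $W=[w_{ij}]$ and $L=\mathrm{diag}(W\mathbf 1)-W$. Leaders $T$ and $Q$ hold opinions $0$ and $1$ and have direct followers $\mathcal K$ and $\mathcal L$. With trust levels $\alpha_i$ in $T$ and $\beta_i$ in $Q$, the model of [1] is
$$x_i(t+1)=\frac{[\boldsymbol\beta_{\mathcal L}]_i+\sum_j w_{ij}x_j(t)}{[\boldsymbol\alpha_{\mathcal K}]_i+[\boldsymbol\beta_{\mathcal L}]_i+\sum_j w_{ij}}.$$
The following assumptions apply throughout.

**Assumption 1.** The graph of $W$ is strongly connected and has a self-loop.

**Assumption 2.** $\boldsymbol\alpha=\boldsymbol\beta\in[0,\infty)^N$, and $\mathcal V_\alpha:=\{i:\alpha_i>0\}$ is nonempty.

Followers are chosen from $\mathcal V_\alpha$, and $\mathcal L$ is nonempty. Let $\mathbf b$ be a probability vector that weights the agents. The opinions converge [1], and their weighted limiting average is
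$$J(\mathcal K,\mathcal L)=\mathbf b^{\mathsf T}\big(L+\mathrm{diag}(\boldsymbol\alpha_{\mathcal K}+\boldsymbol\alpha_{\mathcal L})\big)^{-1}\boldsymbol\alpha_{\mathcal L}.$$
This is the cost in problem (P2) of [1]. We call $U:=1-J$ the *share* of $T$.

We use a standard probabilistic description of $J$. Let $Z$ be the continuous-time walk that starts from $\mathbf b$ and jumps from $i$ to $j$ at rate $w_{ij}$. Give each $i\in\mathcal V_\alpha$ two independent exponential clocks of rate $\alpha_i$, one per leader, which run only while $Z$ is at $i$. Let $\tau_i$ and $\tau_i'$ be the ringing times of the clocks of $T$ and $Q$. Put $\tau_{\mathcal K}=\min_{i\in\mathcal K}\tau_i$, with $\tau_\varnothing=\infty$, and define $\tau'_{\mathcal L}$ likewise.

Given $Z$, the ringing times are independent. Both $\tau_i$ and $\tau_i'$ have the continuous distribution function
$$q_i(t)=1-\exp\Big(-\alpha_i\int_0^t \mathbf 1\{Z(s)=i\}\,ds\Big).$$

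**Lemma 1** *(Race representation).* $J(\mathcal K,\mathcal L)=\mathbb P(\tau'_{\mathcal L}<\tau_{\mathcal K})$.

*Proof.* Let $x_i$ be this probability when $Z(0)=i$. Conditioning on the first jump or ring gives $\big(L+\mathrm{diag}(\boldsymbol\alpha_{\mathcal K}+\boldsymbol\alpha_{\mathcal L})\big)\mathbf x=\boldsymbol\alpha_{\mathcal L}$. ∎

### B. Influence Optimization in the Presence of a Strategic Competitor

Given budgets $K,M\ge1$, let $\rho=K/M$ and consider
$$\text{(G)}\qquad U^*=\max_{\mathcal D}\ \min_{1\le|\mathcal L|\le M}\ \mathbb E_{\mathcal K\sim\mathcal D}\,U(\mathcal K,\mathcal L),$$
where $\mathcal D$ ranges over lotteries on sets of size at most $K$. The inner minimum is the *guarantee* of $\mathcal D$. A familiar imitation argument gives the benchmark for a leader with unlimited computation.

**Theorem 1** *(Value).* We have $U^*\ge\frac12\min\{1,\rho\}$, with equality if $K=M$. For every $K$ and $M$ this bound is best possible, even for symmetric $W$ and constant vectors $\mathbf b$ and $\boldsymbol\alpha$.

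*Proof.* By the minimax theorem, it suffices to answer a given lottery of $Q$. Draw $\mathcal L$ and $\mathcal L'$ from it independently. Symmetry gives $\mathbb E\,U(\mathcal L',\mathcal L)=1/2$. Let $\mathcal K$ be a uniform subset of $\mathcal L'$ of size $\min\{K,|\mathcal L'|\}$. It retains the earliest clock of $\mathcal L'$ with probability at least $\min\{1,\rho\}$, which proves the bound. If $K=M$, the same argument applies to $Q$.

For sharpness, take a path of $M$ hubs and attach $q$ leaves to each. Use unit weights, unit self-loops and $\boldsymbol\alpha=q^2\mathbf 1$, and let $Q$ select the hubs. As $q\to\infty$, with probability tending to one the race ends at the first hub visited, which is uniform. Hence every $\mathcal K$ has share at most $\min\{K,M\}/(2M)+o(1)$. ∎

### C. Comparison to Previous Work

*1) Fixed competitor.* Submodularity yields the ratio $1-1/e$ for placing stubborn agents or selecting followers against a known opponent [1], [4]–[6]. The paper [1] refines this ratio by curvature and proves convexity of a continuous relaxation. These results concern best responses and do not bound the guarantee in (G).

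*2) Strategic competitor.* Both leaders in (G) have exponentially many actions. The robust optimization method of [7] keeps a weight for every action of the adversary. Wilder [8] avoids this and obtains the ratios $(1-1/e)^2$ and $1-1/e$, but needs best-response oracles for the adversary. Here such an oracle would itself solve a follower selection problem. Even with it, the better ratio gives only $(1-1/e)/2\approx0.316$ for equal budgets. Without an oracle, imitating a competitor that runs online submodular maximization [9] gives $1-\frac{1}{2(1-1/e)}\approx0.209$.

The closest idea to our algorithm appears in the stable lotteries of Cheng, Jiang, Munagala and Wang [10], whose existence is proved by imitating the adversary. They hold each single rival to a fraction of about $1/K$ of the voters. Summing this bound over $K$ rivals gives no constant guarantee.

*3) Our contributions.* To our knowledge, the optimal polynomial-time guarantee in (G) was not known, even for equal budgets. Our algorithm combines imitation with the coverage relaxation [11], dependent rounding [12] and online gradient ascent [13]. Its new ingredient is Lemma 2.

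The hardness proof uses long codes and influence decoding as in [14], with a cyclic shift similar to the one Svensson [15] used for feedback vertex set. The constant $\Phi(\rho)$ is the mean of $j/(j+1)$ for a Poisson variable $j$ of mean $\rho$. Such Poisson averages are known to govern concave coverage problems on arbitrary set systems [16]. Our sets, however, must be trajectories of a single Markov chain. The main technical contribution is Theorem 3, which bounds hitting probabilities in such a chain.

## III. Imitation Approach

The leader simulates a fractional competitor, plays a randomized copy of it, and lets it adapt.

### A. Relaxation of the Competitor

Let $\Omega=\{\mathbf y\in[0,1]^{\mathcal V_\alpha}:\mathbf 1^{\mathsf T}\mathbf y\le M\}$. For $\mathbf y\in\Omega$, the numbers $\min\{1,\rho y_i\}$ sum to at most $K$. Dependent rounding (Lemma 6 in Appendix A) gives a random set $\mathcal K$ with $|\mathcal K|\le K$ and
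$$\mathbb P(\mathcal K\cap\mathcal B=\varnothing)\le\prod_{i\in\mathcal B}(1-\rho y_i)_+\quad\text{for all }\mathcal B\subseteq\mathcal V_\alpha. \tag{1}$$
Draw the walk and the clocks independently of $\mathcal K$, and set
$$\mathcal C=\{j\in\mathcal V_\alpha:\tau_j'<\tau_{\mathcal K}\},\qquad \mathcal H=\{i:\rho y_i\ge1\}.$$
By Lemma 1, for every $\mathcal L$,
$$J(\mathcal K,\mathcal L)=\mathbb P(\mathcal C\cap\mathcal L\ne\varnothing\mid\mathcal K). \tag{2}$$
Define the random concave function
$$g(\mathbf v)=\min\Big\{1,\ |\mathcal C\cap\mathcal H|+\sum_{j\in\mathcal C}v_j\Big\}.$$
It satisfies $g(\mathbf s_{\mathcal L})\ge\mathbf 1\{\mathcal C\cap\mathcal L\neq\varnothing\}$. In effect, it gives $Q$ a free link to every agent that $T$ selects with certainty.

**Lemma 2** *(Imitation).* For every $\mathbf y\in\Omega$, $\ \mathbb E\,g(\mathbf y)\le\psi:=1-\Phi^*(\rho)$.

*Proof.* Condition on $Z$ throughout, and put
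$$\Pi(t)=\prod_{i\in\mathcal H}(1-q_i(t)),\qquad B(t)=\min\Big\{1,\sum_{i\notin\mathcal H}y_iq_i(t)\Big\},\qquad F=\Pi\,(1-B).$$
These functions are absolutely continuous, and $F$ is nonincreasing with $F(0)=1$. Apply (1) to $\mathcal B=\{i:\tau_i\le t\}$ and average over the clocks of $T$. This gives
$$\mathbb P(\tau_{\mathcal K}>t)\le\prod_i\big(1-\min\{1,\rho y_i\}q_i(t)\big)\le\Pi(t)e^{-\rho B(t)}.$$
Given $\tau_{\mathcal K}=t$, the events $j\in\mathcal C$ are independent with probabilities $q_j(t)$. By Jensen's inequality, the conditional mean of $g(\mathbf y)$ is then at most $1-F(t)$. Therefore
$$\mathbb E\,g(\mathbf y)\le\int_0^\infty\mathbb P(\tau_{\mathcal K}>t)(-F')\,dt\le\int_0^\infty\Pi e^{-\rho B}(-F')\,dt. \tag{3}$$

Let $G(a)=\int_0^ae^{-\rho s}ds$. We claim that
$$G(a)+\tfrac12e^{-\rho a}(1-a)\le\psi\qquad(0\le a\le1). \tag{4}$$
The derivative of the left side is $\frac12e^{-\rho a}(1-\rho(1-a))$, whose sign can change only from negative to positive. The maximum is thus at an endpoint. The endpoint values are $1/2$ and $1-\Phi(\rho)$, which proves (4).

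Now let $\Psi=\Pi^2(\psi-G(B))$. Then $\Psi\ge0$ and $\Psi(0)=\psi$. Since $\Pi'\le0$, (4) gives
$$-\Psi'=\Pi^2e^{-\rho B}B'-2\Pi\Pi'(\psi-G(B))\ge\Pi e^{-\rho B}\big(\Pi B'-\Pi'(1-B)\big)=\Pi e^{-\rho B}(-F').$$
Hence the last integral in (3) is at most $\psi$. ∎

### B. Algorithm and Guarantee

**Algorithm 1** *(Imitation).* Input: $\varepsilon,\delta\in(0,1)$.

1. Set $\mathbf y^1=\mathbf 0$, $\eta=\varepsilon/(3N)$ and $k^*=\lceil9(MN+\ln(1/\delta))/\varepsilon^2\rceil$.
2. For $k=1,\dots,k^*$:
   - Draw $\mathcal K_k$, $\mathcal C_k$ and $g_k$ from $\mathbf y^k$ as in Section III-A.
   - If $g_k(\mathbf y^k)<1$, let $\mathbf y^{k+1}$ be the Euclidean projection of $\mathbf y^k+\eta\,\mathbf s_{\mathcal C_k}$ onto $\Omega$. Otherwise let $\mathbf y^{k+1}=\mathbf y^k$.
3. Return the uniform lottery on $\mathcal K_1,\dots,\mathcal K_{k^*}$.

**Theorem 2** *(Guarantee of Algorithm 1).* Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, the returned lottery has guarantee at least $\Phi^*(\rho)-\varepsilon$. The running time is polynomial in the input length, $1/\varepsilon$ and $\ln(1/\delta)$, for budgets $K,M\le N$.

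*Proof.* A supergradient of $g_k$ at $\mathbf y^k$ is $\mathbf s_{\mathcal C_k}$ if $g_k(\mathbf y^k)<1$, and $\mathbf 0$ otherwise. Projection is nonexpansive, so for $\mathbf v\in\Omega$, with $|\cdot|$ the Euclidean norm,
$$2\eta\big(g_k(\mathbf v)-g_k(\mathbf y^k)\big)\le|\mathbf y^k-\mathbf v|^2-|\mathbf y^{k+1}-\mathbf v|^2+\eta^2N.$$
Take $\mathbf v=\mathbf s_{\mathcal L}$ with $|\mathcal L|\le M$ and sum over $k$:
$$\sum_k\mathbf 1\{\mathcal C_k\cap\mathcal L\ne\varnothing\}\le\sum_kg_k(\mathbf y^k)+\frac M{2\eta}+\frac{\eta Nk^*}2\le\sum_kg_k(\mathbf y^k)+\frac{\varepsilon k^*}3.$$
By Lemma 2, (2) and the Azuma–Hoeffding inequality, each of the bounds
$$\sum_kg_k(\mathbf y^k)\le\Big(\psi+\frac\varepsilon3\Big)k^*,\qquad \sum_kJ(\mathcal K_k,\mathcal L)\le\sum_k\mathbf 1\{\mathcal C_k\cap\mathcal L\ne\varnothing\}+\frac{\varepsilon k^*}3$$
fails with probability at most $e^{-2\varepsilon^2k^*/9}\le2^{-N}\delta$. There are fewer than $2^N$ sets $\mathcal L$. So with probability at least $1-\delta$, the average of $J(\mathcal K_k,\mathcal L)$ is at most $\psi+\varepsilon$ for all of them.

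It remains to sample $\mathcal C$ without simulating a possibly very long walk. If $\mathcal K=\varnothing$, then $\mathcal C=\mathcal V_\alpha$. Otherwise start with $\mathcal C=\varnothing$ and $i\sim\mathbf b$. The active clocks are those of $T$ on $\mathcal K$ and those of $Q$ on $\mathcal V_\alpha\setminus\mathcal C$. As in Lemma 1, a given active clock at $j$ rings next with probability
$$\big[\big(L+\mathrm{diag}(\boldsymbol\alpha_{\mathcal K}+\boldsymbol\alpha_{\mathcal V_\alpha\setminus\mathcal C})\big)^{-1}\big]_{ij}\,\alpha_j.$$
If that clock belongs to $T$, stop. Otherwise add $j$ to $\mathcal C$ and continue from $j$.

This takes one inversion and at most $N$ rank-one updates, or $O(N^3)$ arithmetic operations per round. Each projection multiplies a common denominator of the iterate by an integer at most $N$, so all numbers have polynomial length. ∎

*Remark 1 (A less trusted competitor).* The guarantee persists if $\boldsymbol\beta\le\boldsymbol\alpha$, because lowering $\beta_i$ only delays the clock of $Q$ at $i$.

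## IV. Hardness and Optimality of the Guarantee

We turn a unique game into a Markov chain. If the game is almost satisfiable, some small sets are visited at nearly regular intervals. If its value is small, no small set is hit appreciably sooner than by a Poisson process of the same rate.

### A. Construction and Spectral Properties

A unique game consists of a finite set $\mathcal U$, a label set $[R]$, and a distribution on triples $(u,u',\pi)$, where $u,u'\in\mathcal U$ and $\pi$ permutes $[R]$. We require that $u$ be uniform and that $(u',u,\pi^{-1})$ have the same law as $(u,u',\pi)$. For $\zeta>0$, the game is

- a *YES instance* if some $\sigma:\mathcal U\to[R]$ has $\mathbb P(\pi(\sigma(u))=\sigma(u'))\ge1-\zeta$;
- a *NO instance* if all $\sigma,\sigma':\mathcal U\to[R]$ have $\mathbb P(\pi(\sigma(u))=\sigma'(u'))\le\zeta$.

Distinguishing these cases is NP-hard (Lemma 7 in Appendix A).

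Fix integers $m\ge4$ and $n,\Lambda\ge2$, and put $h=mn$. A *site* is a triple
$$\xi=(v,u,x)\in\Xi:=\mathbb Z_\Lambda\times\mathcal U\times\mathbb Z_m^R,$$
and $v$ is its *level*. The agents are the pairs $(\xi,z)$ with $z\in[n]^R$. There are two moves on sites.

- A *tick* by $z$ adds $1$ to each $x_i$ for which $z_i=1$.
- A *hop* draws $(u',\pi)$ given $u$ and moves to $(v+1,u',x')$, where $x'_{\pi(i)}=x_i$.

Let $\ell\ge1$ have the Sibuya distribution
$$\mathbb E\,a^\ell=1-\sqrt{1-a}\quad(|a|\le1),\qquad \mathbb P(\ell>j)=\binom{2j}j4^{-j}\le(j+1)^{-1/2}. \tag{5}$$
Define a chain $X_k=(\xi_k,z_k)$ on agents as follows. The $z_k$ are independent and uniform, and the $\ell_k$ are independent copies of $\ell$. A tick by $z_k$ takes $\xi_k$ to $\xi_k^+$. Then $\ell_k$ hops take $\xi_k^+$ to $\xi_{k+1}$.

Both moves preserve the uniform distribution, and we run the chain in stationarity for $k\in\mathbb Z$. Let $\mathcal F_k$ be generated by $\xi_k$ and all earlier randomness, so that $z_k$ is independent of $\mathcal F_k$.

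Let $D$ and $A$ be the Markov operators of a uniform tick and of a hop, acting on functions on $\Xi$. Put $B=\mathbb E\,A^\ell$. The transition operator of $(\xi_k)$ is $P=DB$. The *degree* of a character of $\mathbb Z_m^R$ is the number of coordinates on which it depends.

**Lemma 3** *(Spectrum).* The operators $A,B,D,P$ have a common orthonormal eigenbasis. Their eigenvalues satisfy:

(i) $|\lambda_B|\le1-\frac14|1-\lambda_A|^{1/2}$;

(ii) $|\lambda_D|^2\le e^{-8d/(m^2n)}$ on characters of degree at least $d$;

(iii) $|1-\gamma\lambda_P|\le m(1-|\gamma\lambda_P|)$ for all $\gamma\in[0,1]$.

*Proof.* The operator $A$ is the tensor product of a cyclic shift and a self-adjoint operator, so it is normal. The operator $D$ is a convolution that is invariant under coordinate permutations, so it is normal and commutes with $A$. This gives the common eigenbasis.

Write $\sqrt{1-\lambda_A}=ye^{\mathrm i\varphi}$. We may assume $y>0$. The condition $|\lambda_A|\le1$ reads $y^2\le4\cos^2\varphi-2$. Hence $2\cos\varphi-y\ge2/(2\cos\varphi+y)\ge1/2$. By (5),
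$$1-|\lambda_B|^2=y(2\cos\varphi-y)\ge y/2.$$
This proves (i), and also $|1-\lambda_B|\le4(1-|\lambda_B|)$.

Let $p=1/n$. On a character of degree $d$, $\lambda_D$ is a product of $d$ factors $a=1-p+p\omega$, where $\omega^m=1$ and $\omega\ne1$. We have $|1-\omega|\ge4/m$ and $1-|a|^2=p(1-p)|1-\omega|^2$. This proves (ii), and also $|1-a|\le m(1-|a|)$.

Finally, the set $\{a:|1-a|\le m(1-|a|)\}$ contains $[0,1]$. It is closed under products because $|1-aa'|\le|1-a|+|a||1-a'|$. This proves (iii). ∎

Passing from $A$ to $I-\sqrt{I-A}$ is a known way of obtaining a sector condition such as (iii); see Dungey [17].

### B. Hitting Probability Bound

Fix $\rho>0$ and put $\mu=\rho/h$. Let $\mathcal S$ contain at most a fraction $\mu$ of the agents, and let $1\le t\le h$. Call $k$ a *hit* if $X_k\in\mathcal S$. Let $\vartheta$ be the last hit in $\{0,\dots,t-1\}$, with $\vartheta=-1$ if there is none.

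We need two lemmas. The first says that at some time scale the last hit cannot be predicted. It is motivated by Silverstein's theorem on semipolar sets under the sector condition [18], which we do not use. The second says that in a NO instance, forecasts of the distant future do not jump at a hit.

**Lemma 4** *(Unpredictability).* Let $\epsilon>0$, and let $r_1,\dots,r_{l+1}$ be positive integers with $r_{j+1}\le r_j/2$. For some $j\le l$, the pair $(r,s)=(r_j,r_{j+1})$ satisfies
$$\sum_{k=0}^{t-1}\mathbb P\Big(\vartheta=k,\ \ \mathbb P(k\le\vartheta<k+2r\mid\mathcal F_{k-s})>\frac\epsilon2\Big)\le5\mu r_1+\frac{18m^2\rho}{\epsilon l}.$$

**Lemma 5** *(No jump at a hit).* For $\delta,\eta\in(0,1)$ there is $\delta'=\delta'(m,\rho,\delta,\eta)>0$ with the following property. Consider a NO instance with $\zeta\le1/n$, integers $r=\delta n$, $1\le s\le\delta'n$ and $c\le h$, and a function $F:\Xi\to[0,1]$. For $k\le c$ put $V_k=P^{c-k}F(\xi_k)$. Then
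$$\mathbb P\big(\text{some hit }k\in[0,c-r)\text{ has }|V_{k+1}-V_{k-s}|>\eta\big)\le\eta.$$

The proofs are in Appendices B and C. Note that $\delta'$ does not depend on $n$, $R$, $\Lambda$ or $\mathcal U$.

**Theorem 3** *(Poisson bound).* For every $m\ge4$, $\rho>0$ and $\epsilon\in(0,1)$ there is an $n$ with the following property. For every NO instance with $\zeta\le1/n$, every $\Lambda$, and all $\mathcal S$ and $t$ as above,
$$\mathbb P(X_0,\dots,X_{t-1}\notin\mathcal S)\ge e^{-\rho t/h}-2\epsilon.$$

*Proof.* Choose an integer $l$ and a negative power of two $\delta_1$ such that
$$5\rho\delta_1/m+18m^2\rho/(\epsilon l)\le\epsilon^2/2.$$
For $j=1,\dots,l$, put $\eta_j=\epsilon^2\delta_j/(2m)$ and choose a negative power of two
$$\delta_{j+1}\le\min\{\delta_j/2,\ \delta'(m,\rho,\delta_j,\eta_j)\}.$$
Set $n=1/\delta_{l+1}$ and $r_j=\delta_jn$. Given the instance, $\mathcal S$ and $t$, take $j,r,s$ from Lemma 4. Define
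$$Y_k=\epsilon+\mathbb P(\vartheta<k\mid\mathcal F_{k-s}),\qquad Y_k'=\mathbb P(\vartheta\le k\mid\mathcal F_{k+1}).$$

We first show that
$$\sum_{k=0}^{t-1}\mathbb P(\vartheta=k,\ Y'_k>Y_k)\le\epsilon^2. \tag{6}$$
Given $k$, let $c$ be the multiple of $r$ in $(k+r,k+2r]$, and put $V^c_i=\mathbb P(\vartheta<c\mid\mathcal F_i)$. Then
$$Y_k'\le V^c_{k+1},\qquad Y_k\ge\epsilon+V^c_{k-s}-\mathbb P(k\le\vartheta<k+2r\mid\mathcal F_{k-s}).$$
So $Y'_k>Y_k$ forces either the last conditional probability or $V^c_{k+1}-V^c_{k-s}$ to exceed $\epsilon/2$. By Lemma 4, the first alternative contributes at most $\epsilon^2/2$ to (6).

For the second alternative, note that $V^c\equiv1$ if $c\ge t$. If $c<t$, the event $\{\vartheta<c\}$ says that there is no hit in $[c,t)$. By the Markov property, $V^c$ then has the form required in Lemma 5. There are at most $m/\delta_j$ such values of $c$, and $\eta_j\le\epsilon/2$. Their total contribution is at most $m\eta_j/\delta_j=\epsilon^2/2$. This proves (6).

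Next, $Y_t\ge1$ and $\mathbb E[Y_{k+1}-Y_k\mid\mathcal F_{k-s}]=\mathbb P(\vartheta=k\mid\mathcal F_{k-s})$. Concavity of the logarithm gives
$$-\ln\mathbb E\,Y_0\le\mathbb E\ln\frac{Y_t}{Y_0}\le\sum_{k=0}^{t-1}\mathbb E\,\frac{Y_{k+1}-Y_k}{Y_k}=\sum_{k=0}^{t-1}\mathbb E\,\frac{\mathbf 1\{\vartheta=k\}}{Y_k}. \tag{7}$$
Since $\mathbb P(\vartheta=k\mid\mathcal F_{k+1})=\mathbf 1\{X_k\in\mathcal S\}Y_k'$, the event $\{Y'_k\le Y_k\}$ contributes at most $\mu$ to the $k$th term of (7). By (6) and $Y_k\ge\epsilon$, the complementary events contribute at most $\epsilon$ in total. Thus
$$\epsilon+\mathbb P(\vartheta=-1)=\mathbb E\,Y_0\ge e^{-\mu t-\epsilon}\ge e^{-\mu t}-\epsilon.\qquad∎$$

### C. Reduction

**Theorem 4** *(Optimality).* Fix a rational $\rho>0$ and $\varepsilon\in(0,1)$. Consider the instances of (G) with $K=\rho M$, symmetric $W$, and constant vectors $\mathbf b$ and $\boldsymbol\alpha$. Suppose that on each of them a randomized polynomial-time algorithm outputs a set $\mathcal K$ with $|\mathcal K|\le K$ and
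$$\min_{1\le|\mathcal L|\le M}\mathbb E\,U(\mathcal K,\mathcal L)\ge\Phi^*(\rho)+\varepsilon.$$
Then $\mathrm{NP}=\mathrm{RP}$.

*Proof.* If $\Phi(\rho)\ge1/2$, Theorem 1 already excludes such an algorithm. So assume that the algorithm guarantees $\Phi(\rho)+\varepsilon$.

*Parameters.* Put $\epsilon=\varepsilon/20$ and choose the following constants in order:

- $m\ge4/\epsilon^2$, divisible by the denominator of $\rho$;
- $n$ from Theorem 3, and $h=mn$;
- an integer $\ell^*$ with $\mathbb P(\ell_0+\dots+\ell_{h-1}>\ell^*)\le\epsilon$;
- integers $\Lambda\ge\ell^*/\epsilon$ and $H\ge2h/\epsilon$;
- $\zeta\le\min\{1/n,\epsilon/\ell^*\}$, and $R\ge2$ from Lemma 7.

Given a unique game, form the $N=\Lambda|\mathcal U|h^R$ agents of Section IV-A. Set $M=N/h$ and $K=\rho M$, both of which are integers.

*The network.* Regard levels as the integers $0,\dots,\Lambda-1$. For agents $i,j$ at levels $v<v'$, put
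$$p_{ij}=\mathbb P(X_1=j,\ \ell_0=v'-v\mid X_0=i),\qquad w_{ij}=w_{ji}=H^vp_{ij}+\frac1{HN}.$$
For agents at the same level, put $w_{ij}=1/(HN)$. Let $\mathbf b=\mathbf 1/N$ and $\boldsymbol\alpha=H^{\Lambda+1}\mathbf 1$. This instance satisfies Assumptions 1 and 2 and is computable in polynomial time.

For each fixed value of $\ell_0$, the kernel from $X_0$ to $X_1$ is doubly stochastic. Hence the weighted degree of an agent $i$ at level $v$ satisfies
$$d_i\le H^v+H^{v-1}+1/H\le H^v(1+2/H).$$
It follows that $w_{ij}/d_i\ge(1-2/H)p_{ij}$ for upward steps, and that $d_i/\alpha_i\le\epsilon$.

Let $\tilde X$ be the jump chain of $Z$, with transition probabilities $w_{ij}/d_i$. With probability at least $1-2\epsilon$, the level of $X$ does not wrap around $\mathbb Z_\Lambda$ in $h$ steps. Therefore the laws of $(X_0,\dots,X_h)$ and $(\tilde X_0,\dots,\tilde X_h)$ differ by at most $2\epsilon+2h/H\le3\epsilon$ in total variation.

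*The test.* Let $t_{\mathcal S}$ be the first $k\ge0$ with $X_k\in\mathcal S$, capped at $h$, and define
$$\Theta(\mathcal S)=1-\frac{\mathbb E\,t_{\mathcal S}}h=\frac1h\sum_{t=1}^h\mathbb P(t_{\mathcal S}<t).$$
Define $\tilde\Theta$ in the same way from $\tilde X$. Then $|\Theta-\tilde\Theta|\le3\epsilon$, and $\tilde\Theta$ can be computed exactly with $h$ matrix–vector products. We run the algorithm and evaluate $\tilde\Theta(\mathcal K)$.

*NO instances.* By Theorem 3, every $\mathcal K$ with $|\mathcal K|\le K$ satisfies
$$\tilde\Theta(\mathcal K)\le\frac1h\sum_{t=1}^h(1-e^{-\rho t/h})+5\epsilon\le\Phi(\rho)+6\epsilon. \tag{8}$$

*YES instances.* Let $\sigma$ be a labeling as in the definition, and call $x_{\sigma(u)}$ the *phase* of the site $(v,u,x)$. For $a\in\mathbb Z_m$ put
$$\mathcal L_a=\{(v,u,x,z):x_{\sigma(u)}=a,\ z_{\sigma(u)}=1\}.$$
Each $\mathcal L_a$ has exactly $M$ agents. If the walk reaches $\mathcal L_a$ strictly before $\mathcal K$, then the clock of $Q$ rings during that visit with probability at least $1-\epsilon$. Lemma 1 and the total variation bound give
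$$U(\mathcal K,\mathcal L_a)\le\mathbb P(t_{\mathcal K}\le t_{\mathcal L_a})+4\epsilon. \tag{9}$$

Let $S_k$ count the indices $0\le j<k$ with $[z_j]_{\sigma(u_j)}=1$. Its increments are independent Bernoulli variables of mean $1/n$. Doob's inequality gives
$$\mathbb E\max_{k\le h}|S_k-k/n|\le2\sqrt m\le\epsilon m.$$
With probability at least $1-\epsilon-\ell^*\zeta\ge1-2\epsilon$, every hop in the first $h$ steps satisfies $\pi(\sigma(u))=\sigma(u')$ and so preserves the phase. On this event the chain visits the sets $\mathcal L_a$ in cyclic order. For each $k\le h$, the fraction of $a$ with $t_{\mathcal L_a}\ge k$ is then
$$(1-S_k/m)_+\le1-k/h+|S_k-k/n|/m.$$
Take $k=t_{\mathcal K}$ and use (9). For every $\mathcal K$,
$$\frac1m\sum_aU(\mathcal K,\mathcal L_a)\le\Theta(\mathcal K)+7\epsilon\le\tilde\Theta(\mathcal K)+10\epsilon.$$
The assumed guarantee thus implies $\mathbb E\,\tilde\Theta(\mathcal K)\ge\Phi(\rho)+10\epsilon$.

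Accept if $\tilde\Theta(\mathcal K)$ exceeds a fixed rational between $\Phi(\rho)+6\epsilon$ and $\Phi(\rho)+9\epsilon$. By (8), NO instances are never accepted. Since $\tilde\Theta\le1$, YES instances are accepted with probability at least $\epsilon$. Repetition and Lemma 7 give $\mathrm{NP}=\mathrm{RP}$. ∎

*Remark 2 (Repeated links).* The cap $1/2$ disappears if $T$ may place several links on one agent, with their trust levels adding up. Draw $K$ links independently, each placed at $i$ with probability $y_i/M$ and otherwise unused, and take $\mathcal H=\varnothing$. Then (3) holds with $\Pi\equiv1$, so Algorithm 1 guarantees $\Phi(\rho)-\varepsilon$ for every $\rho$. The reduction above bounds the share of $T$ only through the first visit to its followers. It therefore shows that $\Phi(\rho)$ is optimal in this variant.

## V. Example

Take a directed ring with self-loops, $N=Kn$ agents, uniform $\mathbf b$ and $K=M$. Let the common trust level tend to infinity. The first direct follower met by the walk then decides the race, with a fair coin if it follows both leaders.

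(i) A fixed set $\mathcal K$ guarantees at most $1/n$, since $Q$ can select the predecessor of each of its members.

(ii) Suppose that $T$ selects every $n$th agent, with a uniform offset. If the next follower of $Q$ is at distance $k$, then $Q$ wins with probability $(1-(k+\frac12)/n)_+$. Each distance has probability at most $1/n$, so this lottery guarantees $1/2$.

(iii) Against equally spaced followers, the share of a uniformly random $K$-set tends to $\int_0^1(1-e^{-t})\,dt=1/e$ as $K,n\to\infty$.

On a ring, the regular spacing in (ii) is easy to find. In the networks of Section IV it is hidden in a labeling of a unique game. Theorems 2 and 4 show that the share in (iii) can be approached efficiently on every network, and that it cannot be improved in general unless $\mathrm{NP}=\mathrm{RP}$.

## Appendix

### A. Known Results

**Lemma 6** ([12]). Let $p_i\in[0,1]$ have sum at most an integer $K$. In polynomial time one can sample a set $\mathcal K$ with $|\mathcal K|\le K$ such that $\mathbb P(\mathcal K\cap\mathcal B=\varnothing)\le\prod_{i\in\mathcal B}(1-p_i)$ for every $\mathcal B$.

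**Lemma 7** ([3], [19]). For every $\zeta\in(0,1/2)$ there is $R\ge2$ for which it is NP-hard to distinguish the YES and NO instances of Section IV-A.

To obtain this form, start from [3], which gives NP-hardness of distinguishing bipartite unique games of value at least $1-\zeta/2$ from those of value at most $\zeta$. By [19], one side $\mathcal U$ may be assumed regular. Pick a vertex on the other side with probability proportional to its degree, pick two of its edges independently, and compose their constraints. This gives a symmetric distribution with uniform marginal and completeness $1-\zeta$. Given $\sigma$ and $\sigma'$, label $\mathcal U$ by $\sigma$, and give each vertex on the other side the label that $\sigma'$ suggests along a random edge. The expected value of this labeling is $\mathbb P(\pi(\sigma(u))=\sigma'(u'))$, which gives the NO condition.

**Lemma 8** ([20, Ch. 2], [21, Ch. 10]). Martingale differences $\Delta_i$ with respect to a filtration $(\mathcal G_i)$ satisfy, for an absolute constant $C$,
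$$\mathbb E\Big(\sum_i\Delta_i\Big)^4\le C\,\mathbb E\Big(\sum_i\mathbb E[\Delta_i^2\mid\mathcal G_{i-1}]\Big)^2+C\sum_i\mathbb E\,\Delta_i^4, \tag{10}$$
$$\Big\|\max_k\Big|\sum_{i\le k}\Delta_i\Big|\Big\|_4^2\le C\sum_i\|\Delta_i\|_4^2. \tag{11}$$
A real function $f$ of degree at most $d$ on $\mathbb Z_m^R$ satisfies $\|f\|_4\le C_{m,d}\|f\|_2$.

Here (10) is Rosenthal's inequality, and (11) combines the inequalities of Doob, Burkholder and Minkowski. The last statement is hypercontractivity.

### B. Proof of Lemma 4

Put $\bar r=3r_1$. Let $E_k$ be the event that $k$ is a hit and $k+1,\dots,k+\bar r-1$ are not. Let $\nu(\xi)=\mathbb P(E_0\mid\xi_0=\xi)$, whose mean is at most $\mu$. Any $\bar r$ consecutive events $E_k$ are disjoint. Hence $\sum_{i=a}^{a+\bar r-1}P^i\nu\le1$ pointwise for every $a\ge0$. With $\gamma=1-1/\bar r$ we have $\gamma^{\bar r}\le1/e$, and so
$$\Big\langle\nu,\sum_{i\ge0}\gamma^iP^i\nu\Big\rangle\le\frac{\mu}{1-1/e}.$$
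Let $c_\lambda$ be the squared norm of the projection of $\nu$ onto the $\lambda$-eigenspace of $P$. By Lemma 3(iii),
$$\Re\frac1{1-\gamma\lambda}\ge\frac{1-|\gamma\lambda|}{|1-\gamma\lambda|^2}\ge\frac1{m^2(1-|\gamma\lambda|)}.$$
Since $\gamma^i\ge1/e$ for $i<\bar r$, we obtain
$$\sum_\lambda c_\lambda\sum_{i=0}^{\bar r-1}|\lambda|^i\le e\sum_\lambda\frac{c_\lambda}{1-|\gamma\lambda|}\le\frac{e\,m^2\mu}{1-1/e}\le\frac92m^2\mu. \tag{12}$$

For $(r,s)=(r_j,r_{j+1})$, define
$$\Gamma_j=\sum_{i=0}^{2r-1}\langle P^s\nu,P^{s+i}\nu\rangle\le\sum_\lambda c_\lambda\sum_{i=2s}^{2s+2r-1}|\lambda|^i.$$
The exponents on the right lie in $[2r_{j+1},3r_j)\subseteq[0,\bar r)$. Each integer lies in at most two of these intervals. By (12), some $j\le l$ has $\Gamma_j\le9m^2\mu/l$. Fix this $j$.

If $0\le k\le t-5r_1$ and $0\le i<2r$, then $\{\vartheta=k+i\}\subseteq E_{k+i}$. Hence $\mathbb P(\vartheta=k+i\mid\mathcal F_{k-s})\le P^{s+i}\nu(\xi_{k-s})$, and therefore
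$$\mathbb E\big[\mathbf 1\{\vartheta=k\}\,\mathbb P(k\le\vartheta<k+2r\mid\mathcal F_{k-s})\big]\le\Gamma_j.$$
By Markov's inequality, these $k$ contribute at most $2h\Gamma_j/\epsilon\le18m^2\rho/(\epsilon l)$ to the sum in the lemma. There are at most $5r_1$ other values of $k$, and each contributes at most $\mu$. ∎

### C. Proof of Lemma 5

We take $\delta'\le1$. The relevant increments $V_{j+1}-V_j$ have $-s\le j<c-r$, so there are at most $2h$ of them. The *window* of $k$ is $\{k-s,\dots,k\}$. Put $g_j=P^{c-j-1}F$ and $f_j=Bg_j$, and note that $c-j-1\ge r$. Then
$$V_{j+1}-V_j=\big[f_j(\xi_j^+)-Df_j(\xi_j)\big]+\big[G_j-\mathbb E(G_j\mid\xi_j^+)\big],\qquad G_j:=g_j(\xi_{j+1})-g_j(\xi_j^+).$$
An integer $d$ and a number $\kappa>0$ are chosen below.

Split $f_j$ into its parts of degree at most $d$ and greater than $d$ in $x$. This splits the first bracket as $\Delta^1_j+\Delta^2_j$.

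Call step $j$ *long* if $\ell_j>(\kappa n)^2$, and *short* otherwise. Split $G_j$ as $G_j\mathbf 1\{\text{short}\}+G_j\mathbf 1\{\text{long}\}$. This splits the second bracket as $\Delta^3_j+\Delta^4_j$, each term centered by its own conditional mean.

All four sequences are martingale differences. By (5),
$$\mathbb P(\text{long})\le\frac1{\kappa n},\qquad \mathbb E[\ell_j\mathbf 1\{\text{short}\}]\le2\kappa n. \tag{13}$$

*1) High degrees and short steps.* The function $f_j$ is $D^r$ applied to a function of norm at most one. For $y\in[0,1]$ we have $y^{r/2}(1-y)\le2/r$. Maximizing over characters of degree greater than $d$ and using Lemma 3(ii),
$$\mathbb E(\Delta_j^2)^2\le\max|\lambda_D|^{2r}(1-|\lambda_D|^2)\le\frac2re^{-4\delta d/m^2}.$$
Similarly, $g_j$ is $B^r$ applied to a function of norm at most one. By Lemma 3(i),
$$\mathbb E[G_j^2\mid\ell_j]=2\langle g_j,(I-A^{\ell_j})g_j\rangle\le2\ell_j\max|1-\lambda_A||\lambda_B|^{2r}\le2\ell_j\sup_{y\ge0}y^2e^{-ry/2}\le\frac{5\ell_j}{r^2}.$$
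With (13), this gives $\mathbb E(\Delta_j^3)^2\le10\kappa n/r^2$. Summing over $j$,
$$\sum_j\big(\mathbb E(\Delta_j^2)^2+\mathbb E(\Delta_j^3)^2\big)\le\frac{4m}\delta e^{-4\delta d/m^2}+\frac{20m\kappa}{\delta^2}.$$
Choose $d$ large and $\kappa$ small, depending only on $m,\delta,\eta$. By Doob's maximal inequality, all partial sums of $\Delta^2+\Delta^3$ then have absolute value at most $\eta/6$, except with probability $\eta/3$. On this event every window sum has absolute value at most $\eta/3$.

*2) Long steps.* Conditionally on the whole sequence $(\ell_j)$, each $X_k$ is uniform. So the probability that some hit $k\in[0,h)$ has a long step in its window is at most
$$\frac{h\mu(s+1)}{\kappa n}\le\frac{2\rho\delta'}\kappa.$$
At a short step, $|\Delta_j^4|\le1/(\kappa n)$ because $|G_j|\le1$. Over a window with no long step, the sum of $\Delta^4$ thus has absolute value at most $2\delta'/\kappa$.

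*3) Low degrees.* Only this part uses the NO condition. Here $C$ denotes constants that depend only on $m$ and $d$. For $f:\Xi\to[0,1]$, let $\mathrm{Inf}_i^{v,u}(f)$ be the sum of the squared moduli of the Fourier coefficients of $f(v,u,\cdot)$ over characters of degree at most $d$ that involve coordinate $i$. Then $\sum_i\mathrm{Inf}_i^{v,u}(f)\le d$.

Since $\ell\ge1$, we can write $f_j=Af'$ with $0\le f'\le1$. By convexity,
$$\mathrm{Inf}_i^{v,u}(f_j)\le\mathbb E\big[\mathrm{Inf}_{\pi(i)}^{v+1,u'}(f')\mid u\big].$$
Hence, for every level $v$,
$$\mathbb E_u\sum_i\mathrm{Inf}_i^{v,u}(f_j)^2\le\mathbb E\sum_i\mathrm{Inf}_i^{v,u}(f_j)\,\mathrm{Inf}_{\pi(i)}^{v+1,u'}(f')\le d^2\zeta. \tag{14}$$
For the last inequality, choose independent random labelings $\sigma,\sigma'$ with $\mathbb P(\sigma(u)=i)\ge\mathrm{Inf}_i^{v,u}(f_j)/d$ and $\mathbb P(\sigma'(u)=i)\ge\mathrm{Inf}_i^{v+1,u}(f')/d$, and apply the NO condition.

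Now condition on the components $v,u$ of $\xi_j$. Let $\phi$ be the part of $f_j(v,u,\cdot)$ of degree at most $d$, and abbreviate $\mathrm{Inf}_i=\mathrm{Inf}_i^{v,u}(f_j)$. Reveal $x$, and then reveal the bits $\chi_i=\mathbf 1\{[z_j]_i=1\}$ one at a time. This writes
$$\Delta^1_j=\sum_i(\chi_i-1/n)\,a_i,$$
where $a_i$ is the conditional mean of $\phi(x'+\mathbf e_i)-\phi(x')$ given $x,\chi_1,\dots,\chi_{i-1}$. Here $\mathbf e_i$ is the $i$th unit vector, and $x'=x+\chi-\chi_i\mathbf e_i$ is uniform. Jensen's inequality and hypercontractivity give $\|a_i\|_4^2\le C\,\mathrm{Inf}_i$. By (10) and Minkowski's inequality,
$$\mathbb E\big[(\Delta_j^1)^4\mid v,u\big]\le\frac C{n^2}\Big(\sum_i\mathrm{Inf}_i\Big)^2+\frac Cn\sum_i\mathrm{Inf}_i^2.$$
Averaging with (14) and $\zeta\le1/n$ yields $\mathbb E(\Delta_j^1)^4\le C/n^2$.

Cut the index range into at most $3h/s$ blocks of $s$ consecutive indices, the last possibly shorter. By (11), the largest absolute initial sum of $\Delta^1$ within a block has fourth moment at most $C(s/n)^2$. A window meets at most two blocks, so its sum is a signed combination of at most three initial sums. Hence some window sum of $\Delta^1$ exceeds $\eta/3$ in absolute value with probability at most
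$$\frac{3h}s\cdot\frac{C(s/n)^2}{(\eta/9)^4}\le\frac{C\delta'}{\eta^4}.$$

Finally, choose $\delta'$ so that $2\rho\delta'/\kappa$, $2\delta'/\kappa$ and $C\delta'/\eta^4$ are all at most $\eta/3$. The three exceptional events then have total probability at most $\eta$. Outside them, every hit $k\in[0,c-r)$ satisfies $|V_{k+1}-V_{k-s}|\le\eta$. ∎

## References

[1] V. S. Mai and E. H. Abed, "Optimizing leader influence in networks through selection of direct followers," arXiv:1806.07070, 2018.

[2] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. STOC*, 2002.

[3] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, Sept. 2026.

[4] E. Yildiz, A. Ozdaglar, D. Acemoglu, A. Saberi, and A. Scaglione, "Binary opinion dynamics with stubborn agents," *ACM Trans. Econ. Comput.*, 2013.

[5] A. Gionis, E. Terzi, and P. Tsaparas, "Opinion maximization in social networks," in *Proc. SDM*, 2013.

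[6] Y. Yi, T. Castiglia, and S. Patterson, "Shifting opinions in a social network through leader selection," arXiv:1910.13009, 2019.

[7] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis, "Robust optimization for non-convex objectives," in *Proc. NIPS*, 2017.

[8] B. Wilder, "Equilibrium computation and robust optimization in zero sum games with submodular structure," arXiv:1710.00996, 2017.

[9] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," in *Proc. NIPS*, 2008.

[10] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, "Group fairness in committee selection," *ACM Trans. Econ. Comput.*, 2020.

[11] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, 2004.

[12] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *Proc. FOCS*, 2001.

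[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[14] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.

[15] O. Svensson, "Hardness of vertex deletion and project scheduling," *Theory Comput.*, 2013.

[16] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," in *Proc. STACS*, 2021.

[17] N. Dungey, "Subordinated discrete semigroups of operators," *Trans. Amer. Math. Soc.*, 2011.

[18] M. L. Silverstein, "The sector condition implies that semipolar sets are quasi-polar," *Z. Wahrsch. Verw. Gebiete*, 1977.

[19] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within $2-\varepsilon$," *J. Comput. Syst. Sci.*, 2008.

[20] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

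[21] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.
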